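# An Elementary Proof of the SOS Error Bound for Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie proved that the sensor locations computed by his sparse sum of squares (SOS) relaxation have an error at most proportional to the error in the distances. His theorem assumes unique rank-one solutions and a second order sufficient condition, and its proof invokes the perturbation theory of semidefinite programs. We give a short self-contained proof under a subset of his assumptions. It needs only the expansion of a squared distance, the minimum of a continuous function on a compact set, and the triangle inequality. A single constant serves for all perturbations, of any size or direction, at which the relaxation has a rank-one solution. We also prove the accompanying bound on the optimal value, and show that its constant is sharp.

**Key words:** Sensor network localization, sum of squares (SOS), moment matrix, infinitesimal rigidity, error bound.

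## 1 Introduction

In sensor network localization, unknown points $x_1,\dots,x_n\in\mathbb R^d$ (sensors) are to be recovered with the help of known points $a_1,\dots,a_m$ (anchors). The data are measurements $d_{ij}$ of $\|x_i-x_j\|_2$ for $(i,j)\in\mathcal A$, and $e_{ik}$ of $\|x_i-a_k\|_2$ for $(i,k)\in\mathcal B$. For $X=[x_1,\dots,x_n]$, put

$$R(X)=\big(\|x_i-x_j\|_2^2,\ \|x_i-a_k\|_2^2\big)_{(i,j)\in\mathcal A,\,(i,k)\in\mathcal B},\qquad b=\big(d_{ij}^2,\ e_{ik}^2\big)_{(i,j)\in\mathcal A,\,(i,k)\in\mathcal B}.$$

A least squares estimate of the locations is a global minimizer of the quartic

$$f(X)=\|R(X)-b\|_2^2. \tag{1.1}$$

Nie [8] introduced a sparse SOS relaxation for minimizing (1.1). His main result on its accuracy is [8, Theorem 4.6]. Under uniqueness, rank-one and second order assumptions, it says that relative errors of size $\delta$ in the distances move the computed locations by at most $L\delta$, and make the optimal value $O(\delta^2)$.

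The proof in [8] first shows that the perturbed solutions are bounded, by propagating bounds through the graph, and then that they converge. It verifies a constraint qualification using Gaussian moments. The linear rate then comes from a general sensitivity theorem [9, Theorem 4.1.12]. Since only the objective is perturbed, one could instead quote the theorems that derive local quadratic growth from the second order condition, and stability from quadratic growth [5, Chapters 3 and 4]. Both routes estimate the whole moment vector through the second order theory of the semidefinite cone.

We estimate the sensor locations directly. The second order condition, tested on one explicit direction, shows that the Jacobian of $R$ is injective. Because $R$ is quadratic, this fact and uniqueness give the global inequality

$$\|R(X)-R(\hat X)\|_2\ \ge\ \kappa\big(\|X-\hat X\|_F+\|X-\hat X\|_F^2\big),\qquad \kappa>0, \tag{1.2}$$

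where $\hat X$ denotes the true locations. The error in $b$ is at most a multiple of $\delta+\delta^2$, which has the same form, and the theorem follows by comparing the two. No convergence argument, constraint qualification, duality theorem or sensitivity theorem is needed.

Several of the ingredients are familiar. Injectivity of the Jacobian is the anchored form of infinitesimal rigidity [3]. Linear error bounds for least squares localization under small noise were proved by Anderson, Shames, Mao and Fidan [1] for generic globally rigid planar networks, and by Arias-Castro and Vishwanath [2] for lateration graphs in general position. Comparing the residual of a minimizer with that of the true locations is a standard step, used for instance in [2]. Passing from injectivity of a quadratic map to stability by compactness is standard in phase retrieval; see [4, 7]. Our contribution is the reduction of Nie's hypotheses to (1.2), and the resulting proof of his theorem.

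Throughout, $\|\cdot\|_F$ is the Frobenius norm, $W\succeq0$ means that $W$ is symmetric positive semidefinite, $W\bullet S=\operatorname{trace}(WS)$, and $S^\dagger$ is the Moore–Penrose inverse of $S$.

Section 2 recalls the relaxation and the second order condition. Section 3 contains the proof. Section 4 gives an example on the constant in the value bound, and Section 5 concludes.

## 2 The sparse SOS relaxation

### 2.1. Moment vectors

As in [8], every sensor is taken to lie on some edge of $\mathcal A$. Let $\mathbf m_{ij}(X)$ be the vector of monomials of degree at most two in $(x_i,x_j)$. A *moment vector* $y$ has one entry $y_\alpha$ for each monomial $X^\alpha$ that occurs in some matrix $\mathbf m_{ij}(X)\mathbf m_{ij}(X)^T$ with $(i,j)\in\mathcal A$. Replacing each $X^\alpha$ by $y_\alpha$ turns this matrix into the *moment matrix* $M_{ij}(y)$. The same replacement turns $f$ into a linear form $\langle f,y\rangle$. The relaxation of [8], in its moment form, is

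$$f^{**}_{mom}=\min_y\ \langle f,y\rangle\quad\text{s.t.}\quad y_0=1,\quad M_{ij}(y)\succeq0\ \ \forall (i,j)\in\mathcal A. \tag{2.1}$$

Every $X$ gives a feasible vector $[X]=(X^\alpha)_\alpha$, and $\langle f,[X]\rangle=f(X)$.

We say that a feasible $y$ has *rank one* if every $M_{ij}(y)$ does. In that case the vanishing $2\times2$ minors give $y_{\alpha+\beta}=y_\alpha y_\beta$ within each matrix. Hence $y=[X]$, where $X$ consists of the entries of $y$ of degree one. Consequently:

$$\text{a rank-one optimal solution of (2.1) equals } [X^*],\text{ where } f(X^*)=\min f=f^{**}_{mom}. \tag{2.2}$$

This $X^*$ is the output of the relaxation.

### 2.2. The second order condition

Let $\hat X$ be the true locations, and put

$$\hat b=R(\hat X),\qquad \hat y=[\hat X],\qquad f_0(X)=\|R(X)-\hat b\|_2^2.$$

We write out the standard definitions [5, 9] for problem (2.1) with $f=f_0$, at the point $\hat y$.

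A *Lagrange multiplier* is a family of matrices $W_{ij}\succeq0$ with $W_{ij}\bullet M_{ij}(\hat y)=0$ such that, for some $\gamma\in\mathbb R$,

$$\langle f_0,y\rangle-\gamma y_0=\sum_{(i,j)\in\mathcal A}W_{ij}\bullet M_{ij}(y)\quad\text{for all }y.$$

Setting $y=\hat y$ gives $\gamma=0$. So the multipliers are precisely the SOS representations

$$f_0(X)\equiv\sum_{(i,j)\in\mathcal A}\mathbf m_{ij}(X)^TW_{ij}\,\mathbf m_{ij}(X),\qquad W_{ij}\succeq0. \tag{2.3}$$

A direction $h$ is *critical* if $h_0=0$, $\langle f_0,h\rangle=0$, and $z^TM_{ij}(h)z\ge0$ for all $(i,j)\in\mathcal A$ and $z\in\ker M_{ij}(\hat y)$.

The Lagrangian is linear in $y$, so its Hessian is zero. The *second order sufficient condition* therefore reads: for each critical $h\ne0$ there is a multiplier with

$$\sum_{(i,j)\in\mathcal A}W_{ij}\bullet\big(M_{ij}(h)\,M_{ij}(\hat y)^\dagger M_{ij}(h)\big)>0. \tag{2.4}$$

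The *strong* second order conditions require (2.4) with fewer admissible multipliers [5, 9], or for more directions [10]. Either version implies the condition just stated.

## 3 The error bound

Let $\hat d_{ij},\hat e_{ik}$ be the true distances, and let the measurements be

$$d_{ij}=\hat d_{ij}(1+\varepsilon_{ij}),\qquad e_{ik}=\hat e_{ik}(1+\varepsilon_{ik}).$$

Put

$$\delta=\|\varepsilon\|_\infty,\qquad K=\|\hat b\|_2=\Big(\sum_{(i,j)\in\mathcal A}\hat d_{ij}^4+\sum_{(i,k)\in\mathcal B}\hat e_{ik}^4\Big)^{1/2}.$$

Our two assumptions concern the exact data only.

**Assumption 3.1.** The equation $R(X)=\hat b$ has no solution other than $\hat X$.

**Assumption 3.2.** The second order sufficient condition holds at $\hat y$.

**Remark 3.3.** The hypotheses of [8, Theorem 4.6] imply both assumptions. They include the strong second order conditions, which give Assumption 3.2. They also require that (2.1) have a unique solution, of rank one, at every perturbation on the segment from $0$ to $\varepsilon$. At the perturbation $0$, the optimal value is $\min f_0=0$ by (2.2). Thus $[X]$ is optimal whenever $R(X)=\hat b$, and uniqueness gives Assumption 3.1.

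For $V=[v_1,\dots,v_n]$ and $s\in\mathbb R$, expanding the squares gives

$$R(\hat X+sV)-\hat b=s\,J(V)+s^2Q(V), \tag{3.1}$$

where the vectors $J(V)$ and $Q(V)$, indexed like $R$, are

$$J(V)=\big(2(\hat x_i-\hat x_j)^T(v_i-v_j),\ \ 2(\hat x_i-a_k)^Tv_i\big),\qquad Q(V)=\big(\|v_i-v_j\|_2^2,\ \ \|v_i\|_2^2\big).$$

These formulas show that $Q(V)=0$ implies $J(V)=0$.

**Lemma 3.4.** *Under Assumption 3.2, the linear map $J$ is injective.*

*Proof.* Suppose $J(V)=0$, so that $f_0(\hat X+sV)=s^4\|Q(V)\|_2^2$. Let

$$h=\frac{d}{ds}[\hat X+sV]\Big|_{s=0}.$$

Then $h_0=0$ and $\langle f_0,h\rangle=0$. For an edge $(i,j)$, write $\mathbf m_{ij}(\hat X+sV)=\mu+s\nu+O(s^2)$. Then

$$M_{ij}(\hat y)=\mu\mu^T,\qquad M_{ij}(h)=\mu\nu^T+\nu\mu^T.$$

Hence $z^TM_{ij}(h)z=0$ for all $z\perp\mu$, and $h$ is critical.

Take any multiplier. Each term of (2.3) is at most $f_0$, so $W_{ij}^{1/2}(\mu+s\nu)=O(s^2)$ as $s\to0$. This forces $W_{ij}\mu=W_{ij}\nu=0$, and hence $W_{ij}M_{ij}(h)=0$. The sum in (2.4) thus vanishes for every multiplier, so $h=0$. The entries of $h$ of degree one are the entries of $V$, so $V=0$. $\square$

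**Lemma 3.5.** *If Assumption 3.1 holds and $J$ is injective, then*

$$\kappa=\min\big\{\|(1-\lambda)J(V)+\lambda Q(V)\|_2:\ \|V\|_F=1,\ 0\le\lambda\le1\big\}$$

*is positive, and (1.2) holds for every $X\in\mathbb R^{d\times n}$.*

*Proof.* Let $\|V\|_F=1$. For $r\ge0$ and $\lambda=r/(1+r)$, identity (3.1) becomes

$$R(\hat X+rV)-\hat b=(r+r^2)\big((1-\lambda)J(V)+\lambda Q(V)\big). \tag{3.2}$$

By Assumption 3.1 and (3.2), the vector $(1-\lambda)J(V)+\lambda Q(V)$ is nonzero for $0<\lambda<1$. It is also nonzero for $\lambda=0$ and $\lambda=1$, because $J(V)\ne0$ and hence $Q(V)\ne0$. By compactness, $\kappa>0$. Taking norms in (3.2) gives (1.2). $\square$

**Theorem 3.6** (cf. [8, Theorem 4.6]). *Suppose Assumptions 3.1 and 3.2 hold, and let $L=\max\{1,\,4K/\kappa\}$. Let $\varepsilon$ be any perturbation for which (2.1) has a rank-one optimal solution $[X^*]$. Then*

*(i)* $\ \|X^*-\hat X\|_F\le L\,\delta$;

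*(ii)* $\ f^{**}_{mom}\le\delta^2(2+\delta)^2K^2$.

*Proof.* We have $|(1+t)^2-1|\le2\delta+\delta^2$ whenever $|t|\le\delta$. Since $X^*$ minimizes $f$ by (2.2),

$$\sqrt{f^{**}_{mom}}=\|R(X^*)-b\|_2\le\|\hat b-b\|_2\le K(2\delta+\delta^2).$$

This is (ii). Now let $r=\|X^*-\hat X\|_F$. The two lemmas and the triangle inequality give

$$\kappa(r+r^2)\le\|R(X^*)-b\|_2+\|b-\hat b\|_2\le4K(\delta+\delta^2).$$

Therefore $r+r^2\le L(\delta+\delta^2)\le L\delta+(L\delta)^2$. Since $r+r^2$ is strictly increasing for $r\ge0$, we get $r\le L\delta$. $\square$

By Remark 3.3, the theorem applies under the hypotheses of [8]. The constant $L$ depends only on the true network. We have not used the hypothesis of [8] on the linearized problem, connectedness of the graph, or any information about perturbations between $0$ and $\varepsilon$.

**Remark 3.7.** Rank one was used only to obtain $f(X^*)=\min f=f^{**}_{mom}$. The bounds therefore also hold for locations extracted from solutions of higher rank as in [8, Theorem 3.9]. Indeed, let $y^*$ be optimal, and suppose each $M_{ij}(y^*)$ is a positive combination of rank-one moment matrices, one of which is $M_{ij}([X^*])$. Then $y^*+\theta(y^*-[X^*])$ is feasible for small $\theta>0$. Optimality of $y^*$ gives $f(X^*)\le\langle f,y^*\rangle\le\min f$. This is a condensed form of Nie's splitting argument.

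## 4 An example

In our copy of the preprint of [8], the statement of (ii) appears to have a power of $1+\delta$ in place of $(2+\delta)^2$. The computation in its proof, which is the same as ours, yields $(2+\delta)^2$. The following example shows that this is the correct factor, even under all the hypotheses of [8]. It plays no role in the proof above.

**Example 4.1.** Let $d=1$, $n=2$, $\mathcal A=\{(1,2)\}$, $\hat x_1=0$ and $\hat x_2=c$, where $0<c<1$. Join sensor $i$ to two anchors at $\hat x_i\pm1$, so that $K^2=4+c^4$. Keep $d_{12}$ exact, and multiply the four anchor distances by $1+t$, where $0\le t\le\delta\le1/2$. With $u_i=x_i-\hat x_i$ and $\Delta=2t+t^2<2$, we have

$$f-4\Delta^2=(8-4\Delta)(u_1^2+u_2^2)+u_1^4+u_2^4+2(u_1u_2)^2+(u_1^2-u_2^2)^2+\big((x_1-x_2)^2-c^2\big)^2.$$

The polynomials squared on the right vanish at $\hat X$, and they include $u_1,u_2,u_1^2,u_1u_2,u_2^2$. So the right side equals $\mathbf m_{12}^TW_t\,\mathbf m_{12}$, where $W_t\succeq0$ has kernel spanned by $\mu=\mathbf m_{12}(\hat X)$. For feasible $y$,

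$$\langle f,y\rangle=4\Delta^2+W_t\bullet M_{12}(y).$$

Thus, for each $t$, the rank-one vector $\hat y$ is the unique optimal solution.

To check the second order condition, let $h$ be critical. The quadratic form $M_{12}(h)$ is nonnegative on $\mu^\perp$, and $W_0\bullet M_{12}(h)=0$. Hence the form vanishes on $\mu^\perp$, so $M_{12}(h)=\mu\nu^T+\nu\mu^T$ for some $\nu$. For the multiplier $W_0$, the left side of (2.4) equals $\nu^TW_0\nu$. This is zero only if $\nu$ is a multiple of $\mu$, and then $h_0=0$ forces $h=0$.

The strong versions hold as well. The critical directions form a linear space and $W_0$ is strictly complementary, so the version in [10] adds no directions. The constraints do not depend on $t$, so the linearized problem of [9] is solved by $h=0$, and its dual is solved by every multiplier. Hence the version in [9] excludes no multipliers.

At $t=\delta$,

$$f^{**}_{mom}=4\delta^2(2+\delta)^2=\frac{4}{4+c^4}\,\delta^2(2+\delta)^2K^2.$$

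Letting $c\to0$ shows that the factor in (ii) is best possible for $0<\delta\le1/2$. In particular, no fixed power of $1+\delta$ can replace $(2+\delta)^2$.

## 5 Conclusions

Nie's error bound rests on two properties of the true network: its distances determine it uniquely, and the Jacobian of its squared distances is injective. Both follow directly from his hypotheses. Together they give the global inequality (1.2), from which the bound follows in a few lines.

Like the theorem in [8], ours assumes that the relaxation is exact at the perturbed data. For conditions under which exactness of a semidefinite relaxation survives small perturbations, see [6].
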